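\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}{Remark}[section]
\newtheorem{ex}{Example}[section]

\title{Sharp Flocking Criteria and Uniform-in-Time Mean-Field Stability for a Delayed Leader-Follower Cucker-Smale System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Cicolani's leader-follower Cucker-Smale system, with bounded delays and bounded Lipschitz influence functions, without assuming persistent excitation. Let $g(t)$ be the mass of the memory through which the leaders are observed, and let $\Gamma$ be its primitive. Suppose that the leader-leader and leader-follower influence functions $\psi,\rho$ are positive and nonincreasing. We prove that all solutions align if and only if $g(t)\psi(ct)$ and $g(t)\rho(ct)$ are nonintegrable for every $c>0$. If $\Gamma(\Lambda t)\ge2\Gamma(t)>0$ for some $\Lambda$ and all large $t$, the same condition characterizes unconditional flocking. The velocity diameter is then $O(e^{-\gamma\Gamma(t)})$, uniformly in the population sizes. No lower bound on the nonnegative follower-follower interaction is needed. For decaying power-law influence functions and arbitrary $g$, unconditional flocking is equivalent to the boundedness of the solutions of two scalar equations without delay. Under our sufficient conditions for flocking, compactly supported mean-field solutions are Wasserstein stable uniformly in time, when positions are measured from the leaders' centre of mass.
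\end{abstract}

\section{Introduction}

In the model of Cucker and Smale \cite{CS}, each agent relaxes its velocity towards those of the others, at a rate given by an influence function of the distance. If this function is nonincreasing and not integrable, all solutions flock, as the Lyapunov functional of Ha and Liu \cite{HL} shows. Rodriguez Cartabia \cite{RC} proved that this remains true for a constant communication delay of any size. Hierarchical leadership was introduced by Shen \cite{Shen} and combined with distributed delays in \cite{PRV}.

Interruptions of the communication are usually controlled by a persistent excitation condition, which asks for a fixed amount of interaction in every time window of a fixed length. We refer to \cite{BF,ABR} for undelayed systems, and to Continelli \cite{Cont} for delayed systems and rates independent of the number of agents. Cicolani, Continelli and Pignotti \cite{CCP} recently allowed the amount of interaction per window to decay polynomially. They give sufficient conditions for flocking on rooted digraphs with pair-dependent delays. Their networks are more general than ours, but their hypothesis excludes arbitrarily long interruptions, and their contraction estimates depend on the number of agents.

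The work closest to the present one is \cite{Cic}, where Cicolani introduced a system of leaders and followers with two time-dependent memory windows, proved a sufficient condition for flocking, and derived two mean-field limits. Our aim is to replace that condition with necessary and sufficient ones.

Consider $m\ge2$ leaders $(y_i,w_i)$ and $N\ge1$ followers $(x_i,v_i)$ in $\R^d\times\R^d$. They satisfy $\dot y_i=w_i$, $\dot x_i=v_i$ and, for a.e.\ $t>0$,
\begin{align}
\dot w_i(t)&=\frac1m\sum_{j=1}^m\int\psi(|y_i(t)-y_j(t-\sigma)|)\,(w_j(t-\sigma)-w_i(t))\,G^1_t(d\sigma),\label{leaders}\\
\dot v_i(t)&=\frac1N\sum_{j=1}^N\int\phi(|x_i(t)-x_j(t-\sigma)|)\,(v_j(t-\sigma)-v_i(t))\,G^2_t(d\sigma)\notag\\
&\quad+\frac1m\sum_{j=1}^m\int\rho(|x_i(t)-y_j(t-\sigma)|)\,(w_j(t-\sigma)-v_i(t))\,G^1_t(d\sigma).\label{followers}
\end{align}
Continuous histories are prescribed on $[-\tau,0]$, where $\tau>0$ is arbitrary. The following assumptions are in force throughout the paper.
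\begin{itemize}
\item[(A1)] $G^1_t$ and $G^2_t$ are nonnegative measures on $[0,\tau]$, of mass at most one, which depend measurably on $t$.
\item[(A2)] $\psi,\phi,\rho:[0,\infty)\to[0,K]$ are Lipschitz continuous, and $\psi,\rho$ are positive.
\end{itemize}
We set
\[
g(t):=G^1_t([0,\tau]),\qquad \Gamma(t):=\int_0^tg(s)\,ds,\qquad \chi_*(r):=\min_{[0,r]}\chi\quad\text{for }\chi\in\{\psi,\phi,\rho\}.
\]
Let $d_X(t)$ and $d_V(t)$ be the diameters of the sets of all $m+N$ positions and velocities at time $t$. Let $D_0$ be the diameter of the set of all velocities in the history.

\begin{defn}
The system exhibits \emph{unconditional alignment} if $d_V(t)\to0$ for every history. It exhibits \emph{unconditional flocking} if, in addition, $\sup_td_X(t)<\infty$ for every history.
\end{defn}

The system of \cite{Cic} is the case $\phi>0$ and $G^i_t(d\sigma)=G(\sigma)\mathbf 1_{[0,\tau_i(t)]}(\sigma)\,d\sigma$, where $\int_0^\tau G\le1$ and the windows $\tau_i\le\tau$ are continuous and bounded away from zero. For that system, \cite[Theorem 1.1]{Cic} gives unconditional flocking at an exponential rate provided that
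\begin{equation}\label{old}
\inf_{t\ge0}\int_t^{t+\tau}g(s)\,ds>0\qquad\text{and}\qquad\int_0^\infty\min\{\psi_*,\phi_*,\rho_*\}\,dr=\infty.
\end{equation}
We use instead the divergence condition
\begin{equation}\label{div}
\int_0^\infty g(t)\psi_*(ct)\,dt=\int_0^\infty g(t)\rho_*(ct)\,dt=\infty\qquad\text{for every }c>0,
\end{equation}
and the following growth condition: there are $\Lambda>1$ and $t_0>0$ such that
\begin{equation}\label{growth}
\Gamma(\Lambda t)\ge2\Gamma(t)>0\qquad\text{for all }t\ge t_0.
\end{equation}
In the theory of regular variation, \eqref{growth} is known as positive increase \cite{BGT}. It holds whenever $\Gamma(t)$ is comparable to a positive power of $t$ for large $t$, and in particular under persistent excitation.

\begin{thm}[Integral criterion]\label{main}
Assume \textup{(A1)} and \textup{(A2)}.
\begin{itemize}
\item[\textup{(a)}] Condition \eqref{div} implies unconditional alignment.
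\item[\textup{(b)}] Assume \eqref{div} and \eqref{growth}. For every $R>0$ there are $d^*,\gamma>0$ such that
\begin{equation}\label{flock}
d_X(t)\le d^*,\qquad d_V(t)\le8D_0\,e^{-\gamma\Gamma(t)},\qquad t\ge0,
\end{equation}
whenever all positions and velocities in the history have norm at most $R$. The constants depend only on $R,K,\tau,g,\psi,\rho$, and not on $m,N,d$.
\item[\textup{(c)}] If $\psi,\rho$ are nonincreasing and \eqref{div} fails, then for all $m\ge2$ and $N,d\ge1$ there is a solution with $\inf_{t\ge0}d_V(t)>0$.
\end{itemize}
In particular, for nonincreasing $\psi,\rho$ and under \eqref{growth}, unconditional flocking is equivalent to \eqref{div}.
\end{thm}

\begin{cor}\label{power}
Let $0<\alpha\le1$ and consider the condition
\begin{equation}\label{divalpha}
\int_1^\infty r^{\alpha-1}\psi_*(r)\,dr=\int_1^\infty r^{\alpha-1}\rho_*(r)\,dr=\infty.
\end{equation}
\begin{itemize}
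\item[\textup{(a)}] If $\liminf_{t\to\infty}t^{-\alpha}\Gamma(t)>0$ and \eqref{divalpha} holds, then the conclusion of Theorem \ref{main}\textup{(b)} holds.
\item[\textup{(b)}] If $\limsup_{t\to\infty}t^{-\alpha}\Gamma(t)<\infty$, $\psi,\rho$ are nonincreasing and \eqref{divalpha} fails, then unconditional alignment fails.
\end{itemize}
\end{cor}

\begin{oss}
The case $\alpha=1$ contains \cite[Theorem 1.1]{Cic} and already improves it. The function $\phi$ no longer appears, and the envelopes of $\psi$ and $\rho$ only have to be nonintegrable separately. For nonincreasing $\psi,\rho$, the resulting condition is necessary.

The criterion also covers arbitrarily long interruptions. Let $p>1$, let $g=1$ on the intervals $[k^p,k^p+1]$, $k=1,2,\dots$, and let $g=0$ elsewhere. For $\psi=(1+r^2)^{-\beta_1}$ and $\rho=(1+r^2)^{-\beta_2}$ with $\beta_1,\beta_2\ge0$, flocking is unconditional if and only if $\max\{\beta_1,\beta_2\}\le1/(2p)$.
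\end{oss}

Theorem \ref{main}(b) comes from a reduction to a two-body problem which needs no hypothesis on $g$. For a nonincreasing Lipschitz function $\chi:[0,\infty)\to(0,K]$ and $\lambda>0$, consider
\begin{equation}\label{ode}
\ddot r=-\lambda g(t)\chi(r)\dot r,\qquad r(0)=A\ge0,\quad\dot r(0)=B>0.
\end{equation}
We call $\chi$ \emph{$\lambda$-confining} if the solution is bounded for all $A$ and $B$.

\begin{thm}[Two-body reduction]\label{reduction}
Assume \textup{(A1)} and \textup{(A2)}, and fix $m\ge2$ and $N,d\ge1$.
\begin{itemize}
\item[\textup{(a)}] If $\psi_*$ and $\rho_*$ are $\lambda$-confining for every $\lambda>0$, then the conclusion of Theorem \ref{main}\textup{(b)} holds.
\item[\textup{(b)}] If $\psi,\rho$ are nonincreasing and flocking is unconditional, then $\psi$ and $\rho$ are $1$-confining.
\item[\textup{(c)}] Suppose that each $\chi\in\{\psi,\rho\}$ is nonincreasing and satisfies $\chi(\ell r)\le\chi(r)/2$ for some $\ell>1$ and all large $r$. Then flocking is unconditional if and only if $\psi$ and $\rho$ are $1$-confining. In that case the hypothesis of \textup{(a)} holds.
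\end{itemize}
\end{thm}

Part (c) applies to all the functions $(1+r^2)^{-\beta}$, $\beta>0$. For them, the occurrence of unconditional flocking depends on the memory only through $g$, and does not depend on $\phi$, $m$, $N$ or $d$. Some restriction such as \eqref{growth} or the one in (c) is unavoidable: in Example \ref{exphi}, increasing $\phi$ destroys flocking.

We next turn to large populations. The leaders and followers are described by probability measures $\mu_t,\nu_t$ on $\R^{2d}$ solving
\begin{equation}\label{pde}
\partial_t\mu_t+v\cdot\nabla_x\mu_t+\nabla_v\cdot(F_L\mu_t)=0,\qquad
\partial_t\nu_t+v\cdot\nabla_x\nu_t+\nabla_v\cdot(F_F\nu_t)=0,
\end{equation}
where $F_L=F[\psi,G^1,\mu]$, $F_F=F[\phi,G^2,\nu]+F[\rho,G^1,\mu]$ and
\[
F[\chi,G^i,\mu](t,x,v):=\iint\chi(|x-x'|)(v'-v)\,\mu_{t-\sigma}(dx',dv')\,G^i_t(d\sigma).
\]
Let $W$ be the Wasserstein distance with cost $|x-x'|+|v-v'|$. A \emph{solution} is a pair of $W$-continuous curves on $[-\tau,\infty)$, with supports bounded on bounded time intervals, which for $t\ge0$ are transported by the characteristic flows of \eqref{pde}. This covers both regimes of \cite{Cic}. In the hybrid regime $\mu_t$ is the empirical measure of $m$ leaders, and in the fully kinetic regime both measures are general. The empirical measures of \eqref{leaders}--\eqref{followers} also form a solution. We write $\mu^c_t,\nu^c_t$ for the images of $\mu_t,\nu_t$ under the translation $(x,v)\mapsto(x-\int x'\,d\mu_t,\,v)$.

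\begin{thm}[Flocking and uniform-in-time stability]\label{meanfield}
Assume the hypotheses of Theorem \ref{main}\textup{(b)}, of Corollary \ref{power}\textup{(a)}, or of Theorem \ref{reduction}\textup{(a)}. Every $W$-continuous history supported in $\mathcal B_R:=\{|x|\le R,\ |v|\le R\}$ generates a unique solution of \eqref{pde}. The position and velocity diameters of $\operatorname{supp}\mu_t\cup\operatorname{supp}\nu_t$ are at most $d^*$ and $16Re^{-\gamma\Gamma(t)}$, respectively. For two such solutions, let
\[
\delta:=\sup_{s\in[-\tau,0]}\bigl(W(\mu_s,\tilde\mu_s)+W(\nu_s,\tilde\nu_s)\bigr).
\]
There is a constant $C$, depending only on $R,K,\tau,g,\psi,\phi,\rho$, such that for all $t\ge0$
\begin{equation}\label{stab}
W(\mu_t^c,\tilde\mu_t^c)+W(\nu_t^c,\tilde\nu_t^c)\le C\delta,\qquad
W(\mu_t,\tilde\mu_t)+W(\nu_t,\tilde\nu_t)\le C(1+t)\delta.
\end{equation}
\end{thm}

The stability constant in \cite[Lemma 4.1]{Cic}, which needs no flocking hypothesis, grows exponentially with time. Uniform-in-time estimates are known for the undelayed symmetric model \cite{HKZ,GV}. They are also known, in a moving frame, for the undelayed Motsch-Tadmor model with an influence function bounded away from zero \cite{KRT}, where the reversibility of the weights is used. Here the delay and the leaders rule out both symmetry and reversibility.

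Section \ref{secflock} proves the sufficient conditions. Section \ref{secsharp} proves their necessity and gives two examples. Section \ref{secmf} treats the mean-field system.

\section{Sufficient conditions for unconditional flocking}\label{secflock}

\subsection{Preliminaries}

We work with labelled agents, so that particles and measures can be treated together. Let $\Omega=\Omega_L\sqcup\Omega_F$ carry a measure $db$ whose restriction to each part is a probability measure. Consider
\begin{equation}\label{lab}
\dot X_a=V_a,\qquad\dot V_a=(\cL V)_a,\qquad
(\cL u)_a(t):=\int\bigl(u_b(t-\sigma)-u_a(t)\bigr)\,Q_{a,t}(db,d\sigma),
\end{equation}
where
\[
Q_{a,t}(db,d\sigma):=\chi_{ab}\bigl(|X_a(t)-X_b(t-\sigma)|\bigr)\,G^b_t(d\sigma)\,db.
\]
For $b\in\Omega_L$ we take $G^b=G^1$, with $\chi_{ab}=\psi$ if $a\in\Omega_L$ and $\chi_{ab}=\rho$ if $a\in\Omega_F$. For $b\in\Omega_F$ we take $G^b=G^2$, with $\chi_{ab}=0$ if $a\in\Omega_L$ and $\chi_{ab}=\phi$ if $a\in\Omega_F$. The mass $q_a(t)$ of $Q_{a,t}$ is at most $2K$. Finite label sets with uniform measures give \eqref{leaders}--\eqref{followers}.

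All functions of $(t,a)$ are jointly measurable and bounded on bounded time intervals. Differential equations and inequalities are understood for every label and a.e.\ time, for functions that are absolutely continuous from the starting time on. Histories need not be continuous. The right-hand side of \eqref{lab} is Lipschitz on bounded sets for the supremum norm and has linear growth, so Picard iteration gives a unique global solution.

Fix a solution with $|X|,|V|\le R$ on $[-\tau,0]\times\Omega$. From now on $\cL$ is the linear operator determined by this solution. For an $\R^d$-valued function $u$, put
\[
D[u](t):=\operatorname{diam}\{u_a(t'):a\in\Omega,\ t-\tau\le t'\le t\},
\]
and define $D_L[u]$ in the same way with $\Omega_L$. Estimating such diameters through one-dimensional projections is the method of \cite{RC,Cont,Cic}.

\begin{prop}[Preliminary estimates]\label{prelim}
Let $s\ge0$.
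\begin{itemize}
\item[\textup{(i)}] Let $p$ be scalar, with $p\ge0$ on $[s-\tau,s]\times\Omega$ and $\dot p\ge\cL p$ after time $s$. Then $p\ge0$ after time $s$, and
\begin{equation}\label{gain}
p_a(t)\ge e^{-2K(t-s)}\int_s^t\!\int p_b(t'-\sigma)\,Q_{a,t'}(db,d\sigma)\,dt'.
\end{equation}
The same holds with $\Omega_L$ in place of $\Omega$.
\item[\textup{(ii)}] If $\dot u=\cL u$ after time $s$, then $D[u]$ and $D_L[u]$ are nonincreasing on $[s,\infty)$.
\item[\textup{(iii)}] If $z=0$ on $[-\tau,0]$ and $\dot z=\cL z+S$ with $|S_a(t)|\le f(t)$, then $|z_a(t)|\le\int_0^tf$.
\item[\textup{(iv)}] We have $|V|\le R$ at all times. With $A_R:=(4+\tau)R$,
\[
|X_a(t)-X_b(t-\sigma)|\le P(t):=A_R+\int_0^tD[V],\qquad t\ge0,\ \sigma\in[0,\tau].
\]
For $a,b\in\Omega_L$, one can replace $P$ with $P_L(t):=A_R+\int_0^tD_L[V]$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Variation of constants gives
\[
p_a(t)\ge e^{-\int_s^tq_a}p_a(s)+\int_s^te^{-\int_{t'}^tq_a}\int p_b(t'-\sigma)\,Q_{a,t'}(db,d\sigma)\,dt'.
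\]
The supremum $n(t)$ of the negative part of $p$ over $[s-\tau,t]\times\Omega$ therefore satisfies $n(t)\le2K\int_s^tn$, so it vanishes. The same formula then gives \eqref{gain}. The argument applies to $\Omega_L$ because leaders observe only leaders.

(ii) For a unit vector $e$, apply (i) to $M-\langle u,e\rangle$. An upper bound $M$ for a projection on one window thus persists at all later times. Using both $e$ and $-e$ gives the claim.

(iii) Let $\Phi(t)=\int_0^{\max\{t,0\}}f$. Since $\Phi$ is nondecreasing, $\cL\Phi\le0$. Hence (i) applies to $\Phi-\langle z,e\rangle$ for every unit vector $e$.

(iv) The velocity bound follows as in (ii). Splitting at time zero if necessary gives $|X_b(t)-X_b(t-\sigma)|\le(2+\tau)R$. Moreover, $|X_a(t)-X_b(t)|\le2R+\int_0^t|V_a-V_b|$.
\end{proof}

\subsection{Contraction without persistent excitation}

Set $\theta:=e^{-4K\tau}$, and note that $\theta K\tau\le1/(4e)$. Let $\kappa_L,\kappa_F:[0,\infty)\to[0,K]$ be measurable functions such that, for all $b\in\Omega_L$ and $\sigma\in[0,\tau]$,
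\begin{equation}\label{kappa}
\chi_{ab}\bigl(|X_a(t)-X_b(t-\sigma)|\bigr)\ge
\begin{cases}\kappa_L(t),&a\in\Omega_L,\\ \kappa_F(t),&a\in\Omega_F.\end{cases}
\end{equation}
Put $I_L(t)=\int_t^{t+\tau}g\kappa_L$ and $I_F(t)=\int_t^{t+\tau}g\kappa_F$. Then $\theta I_L<1$ and $\theta I_F<1$.

\begin{lem}\label{step}
If $\dot u=\cL u$ after time $s$, then for $t\ge s$
\begin{align}
D_L[u](t+2\tau)&\le(1-\theta I_L(t))\,D_L[u](t),\label{stepL}\\
D[u](t+2\tau)&\le(1-\theta I_F(t))\,D[u](t)+\theta I_F(t)\,D_L[u](t).\label{stepF}
\end{align}
\end{lem}

\begin{proof}
By projecting on unit vectors, we may assume that $u$ is scalar. Let $M^+$ and $M^-$ be its supremum and infimum on $[t-\tau,t]\times\Omega$, and define $M_L^\pm$ likewise on $\Omega_L$. All four bounds persist after time $t$. Fix $t_1,t_2\in[t+\tau,t+2\tau]$, and let
\[
\omega(t'):=\int_{\Omega_L}\int u_b(t'-\sigma)\,G^1_{t'}(d\sigma)\,db.
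\]
For leaders $a,a'$, inequalities \eqref{gain} and \eqref{kappa} give
\[
M_L^+-u_a(t_1)\ge\theta\int_t^{t+\tau}\kappa_L\,(gM_L^+-\omega),\qquad
u_{a'}(t_2)-M_L^-\ge\theta\int_t^{t+\tau}\kappa_L\,(\omega-gM_L^-).
\]
When these are added, $\omega$ cancels and \eqref{stepL} follows.

For a follower $a$, apply \eqref{gain} to $M^+-u$ and discard the nonnegative contribution of $b\in\Omega_F$. This yields
\[
M^+-u_a(t_1)\ge\theta I_F(t)\,(M^+-M_L^+).
\]
The same inequality holds for a leader $a$, because $u_a\le M_L^+$ and $\theta I_F<1$. Similarly, $u_{a'}(t_2)-M^-\ge\theta I_F(t)(M_L^--M^-)$ for every $a'\in\Omega$. Adding, we get
\[
u_a(t_1)-u_{a'}(t_2)\le(1-\theta I_F(t))(M^+-M^-)+\theta I_F(t)(M_L^+-M_L^-),
\]
which proves \eqref{stepF}.
\end{proof}

\begin{lem}\label{iterate}
Let $U\ge0$ be nonincreasing on $[s,\infty)$, let $\beta$ be measurable with values in $[0,K]$, and put $I(t)=\int_t^{t+\tau}\beta$. Suppose that $M\ge U(s)$, $0<\varepsilon\le\theta/2$ and
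\[
U(t+2\tau)\le(1-\theta I(t))\,U(t)+\theta I(t)\,\frac M2\,e^{-\varepsilon\int_s^t\beta},\qquad t\ge s.
\]
Then $U(t)\le2M\exp\bigl(-\frac\varepsilon2\int_s^t\beta\bigr)$ for $t\ge s$.
\end{lem}

\begin{proof}
Write $U_n=U(s+n\tau)$ and $I_n=I(s+n\tau)$. Define $S_0=S_1=0$ and $S_{n+2}=S_n+I_n$, so that $S_n+S_{n+1}=\int_s^{s+n\tau}\beta$. The bound $U_n\le Me^{-\varepsilon S_n}$ holds for $n=0,1$. If it holds for $n$, then
\[
U_{n+2}\le Me^{-\varepsilon S_n}(1-\theta I_n/2)\le Me^{-\varepsilon S_{n+2}}.
\]
It therefore holds for all $n$. For $t\in[s+(n+1)\tau,s+(n+2)\tau]$, monotonicity gives
\[
U(t)\le\sqrt{U_nU_{n+1}}\le M\exp\Bigl(-\frac\varepsilon2\int_s^{s+n\tau}\beta\Bigr)\le Me^{\varepsilon K\tau}\exp\Bigl(-\frac\varepsilon2\int_s^t\beta\Bigr).
\]
The last bound also holds for $t\le s+\tau$, since $U\le M$. Finally, $e^{\varepsilon K\tau}\le2$.
\end{proof}

\begin{prop}\label{decay}
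If $\dot u=\cL u$ after time $s$, then for $t\ge s$
\begin{equation}\label{decL}
D_L[u](t)\le2D_L[u](s)\exp\Bigl(-\frac\theta4\int_s^tg\kappa_L\Bigr).
\end{equation}
If \eqref{kappa} holds with $\kappa_L$ equal to a constant $\kappa>0$, then also
\begin{equation}\label{decF}
D[u](t)\le8D[u](s)\exp\Bigl(-\frac{\theta\kappa}{8K}\int_s^tg\kappa_F\Bigr).
\end{equation}
\end{prop}

\begin{proof}
For \eqref{decL}, use \eqref{stepL} and Lemma \ref{iterate} with $\beta=g\kappa_L$, $\varepsilon=\theta/2$ and $M=D_L[u](s)$. For \eqref{decF}, take $\beta=g\kappa_F$, $\varepsilon=\theta\kappa/(4K)$ and $M=4D[u](s)$. Since $\varepsilon\kappa_F\le\theta\kappa/4$, estimate \eqref{decL} gives $D_L[u](t)\le\frac M2e^{-\varepsilon\int_s^t\beta}$. By \eqref{stepF}, the lemma applies to $U=D[u]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\textup{(a)}]
By Proposition \ref{prelim}(iv), we may take $\kappa_L(t)=\psi_*(A_R+2Rt)$ and $\kappa_F(t)=\rho_*(A_R+2Rt)$. Condition \eqref{div} with $c=3R$ gives $\int_0^\infty g\kappa_L=\int_0^\infty g\kappa_F=\infty$. Thus $D_L[V]\to0$ by \eqref{decL}. Suppose that $D[V]$ decreases to a limit $D_\infty>0$. For large $n$, inequality \eqref{stepF} gives
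\[
D[V](n\tau)-D[V]((n+2)\tau)\ge\tfrac12\theta D_\infty I_F(n\tau).
\]
The left side is summable in $n$ and the right side is not. Hence $D_\infty=0$.
\end{proof}

\subsection{The two-body equation}

The decay obtained above from the linear growth of distances need not be integrable in time, so it does not bound the positions. For that purpose we study \eqref{ode}. Its solution is global, increasing and concave, and it satisfies $r=\mathcal Tr$, where
\[
(\mathcal Tp)(t):=A+B\int_0^t\exp\Bigl(-\lambda\int_0^sg(s')\chi(p(s'))\,ds'\Bigr)ds.
\]
A continuous function $p\ge0$ is a \emph{subsolution} if $p\le\mathcal Tp$, and a \emph{supersolution} if $p\ge\mathcal Tp$.

\begin{lem}\label{comparison}
A subsolution $p$ and a supersolution $\tilde p$ with the same parameters satisfy $p\le\tilde p$.
\end{lem}

\begin{proof}
We have $\chi(\tilde p)-\chi(p)\le\operatorname{Lip}(\chi)(p-\tilde p)_+$, and $e^{-x}-e^{-y}\le(y-x)_+$ for $x,y\ge0$. Hence $(p-\tilde p)_+(t)\le B\lambda\operatorname{Lip}(\chi)\,t\int_0^t(p-\tilde p)_+$, and Gronwall's lemma applies.
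\end{proof}

The next lemma takes the place of the Lyapunov functional used in \cite{HL,Cic}.

\begin{lem}\label{key}
Assume \eqref{growth}, and suppose that $\int_0^\infty g(t)\chi(ct)\,dt=\infty$ for every $c>0$. Then $\chi$ is $\lambda$-confining for every $\lambda>0$.
\end{lem}

\begin{proof}
Since $\Gamma$ is nondecreasing, we may assume $\Lambda\ge3$. Suppose that a solution $r$ of \eqref{ode} is unbounded. For $k\ge0$ put
\[
t_k=\Lambda^kt_0,\quad r_k=r(t_k),\quad p_k=r_k/t_k,\quad\Gamma_k=\Gamma(t_k),\quad b_k=\lambda\Gamma_k\,\chi(\Lambda^2r_k).
\]
Concavity and $r(0)\ge0$ give $\dot r(t_k)\le p_k$ and $p_{k+1}\le p_k$. In particular, $r_{k+1}\le\Lambda r_k$.

\emph{Step 1: $b_k<\log(2\Lambda)$ for every $k$.} Since $r$ is unbounded, there is $T>t_k$ with $r(T)=\Lambda^2r_k$. For $j\ge0$ we have $\Gamma_{k+j}-\Gamma_k\ge(2^j-1)\Gamma_k\ge j\Gamma_k$. Therefore $\dot r(t)\le p_ke^{-jb_k}$ whenever $t_{k+j}\le t\le T$. Integrating over $[t_k,T]$, we find
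\[
(\Lambda^2-1)r_k\le\sum_{j\ge0}t_{k+j+1}\,p_ke^{-jb_k}=\Lambda r_k\sum_{j\ge0}(\Lambda e^{-b_k})^j.
\]
If $b_k\ge\log(2\Lambda)$, this implies $\Lambda^2-1\le2\Lambda$, which is false for $\Lambda\ge3$.

\emph{Step 2: $\sum_kb_kp_k^\eta<\infty$, where $\eta\in(0,1)$ is defined by $\Lambda^\eta=2$.} For $k\ge1$ we have $\Gamma_k-\Gamma_{k-1}\ge\Gamma_k/2$, so $\dot r(t_k)\le p_{k-1}e^{-b_k/2}$. Concavity gives $r_{k+1}\le r_k+(t_{k+1}-t_k)\dot r(t_k)$. Hence
\[
p_{k+1}\le p_{k-1}\Bigl(\frac1\Lambda+\Bigl(1-\frac1\Lambda\Bigr)e^{-b_k/2}\Bigr)\le p_{k-1}(1-c_\Lambda b_k),
\]
where $c_\Lambda>0$ depends only on $\Lambda$, by Step 1. Since $(1-x)^\eta\le1-\eta x$ on $[0,1]$, we obtain
\[
\eta c_\Lambda b_kp_k^\eta\le p_{k-1}^\eta-p_{k+1}^\eta.
\]
The right side is summable.

\emph{Step 3: change of index.} For $n\ge1$, let $k=k(n)$ be the largest index with $r_k\le p_0t_n$. It is finite because $r$ is unbounded, and $k\ge n$ because $p_n\le p_0$. Moreover, $r_k\ge r_{k+1}/\Lambda>p_0t_{n-1}$. Thus $r_{k(n)}\in(p_0t_{n-1},p_0t_n]$, and $n\mapsto k(n)$ is injective. We also have
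\[
p_k^\eta\ge p_0^\eta\,2^{n-1-k},\qquad\Gamma_k\ge2^{k-n}\Gamma_n.
\]
Consequently,
\[
b_kp_k^\eta\ge\frac{\lambda p_0^\eta}2\,\Gamma_n\,\chi(\Lambda^2p_0t_n)\ge\frac{\lambda p_0^\eta}2\int_{t_{n-1}}^{t_n}g(t)\chi(\Lambda^3p_0t)\,dt.
\]
Summing over $n$ and using Step 2 contradicts the hypothesis for $c=\Lambda^3p_0$.
\end{proof}

\subsection{Proof of the flocking estimate}

As in hierarchical models \cite{Shen}, we first confine the leaders and then the followers.

\begin{proof}[Proof of Theorem \ref{reduction}\textup{(a)} and Theorem \ref{main}\textup{(b)}]
By Lemma \ref{key}, it suffices to prove Theorem \ref{reduction}(a). We do so for the labelled system \eqref{lab}.

Take $\kappa_L=\psi_*(P_L)$, as Proposition \ref{prelim}(iv) allows. Since $D_L[V](0)\le2R$, estimate \eqref{decL} shows that $P_L$ is a subsolution for
\[
(\chi,\lambda,A,B)=(\psi_*,\ \theta/4,\ A_R,\ 4R).
\]
By Lemma \ref{comparison}, $P_L\le r^*$, where $r^*<\infty$ is the supremum of the corresponding solution of \eqref{ode}.

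We may now take $\kappa_L\equiv\kappa:=\psi_*(r^*)$ and $\kappa_F=\rho_*(P)$. By \eqref{decF}, $P$ is a subsolution for
\[
(\chi,\lambda,A,B)=(\rho_*,\ \theta\kappa/(8K),\ A_R,\ 16R).
\]
Hence $d_X\le P\le d^*$, where $d^*<\infty$ is the supremum of the solution with these parameters.

Finally, take $\kappa_F\equiv\rho_*(d^*)$ and set $\gamma:=\theta\kappa\rho_*(d^*)/(8K)$. For every $u$ with $\dot u=\cL u$ after time $s$, estimate \eqref{decF} becomes
\begin{equation}\label{linear}
D[u](t)\le8D[u](s)\,e^{-\gamma(\Gamma(t)-\Gamma(s))},\qquad t\ge s.
\end{equation}
The choice $u=V$, $s=0$ gives \eqref{flock}. The numbers $r^*,d^*,\gamma$ depend only on $R,K,\tau,g,\psi,\rho$.
\end{proof}

For later use, note that $\gamma\le\min\{\kappa,\rho_*(d^*)\}$. Therefore
\begin{equation}\label{mass}
q_a(t)\ge\gamma g(t)\qquad\text{for all }a\in\Omega.
\end{equation}

\begin{proof}[Proof of Corollary \ref{power}\textup{(a)}]
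Let $\hat g(t)=\alpha(1+t)^{\alpha-1}$, with primitive $\hat\Gamma(t)=(1+t)^\alpha-1$. There are $c_1,c_2>0$ such that $\Delta:=\Gamma-c_1\hat\Gamma\ge-c_2$ on $[0,\infty)$. For every nonincreasing Lipschitz function $h$ with values in $[0,K]$,
\begin{equation}\label{parts}
\int_0^t(g-c_1\hat g)h=\Delta(t)h(t)-\int_0^t\Delta\,h'\ge-c_2K.
\end{equation}
Let $r$ solve \eqref{ode} with $\chi\in\{\psi_*,\rho_*\}$, and take $h=\chi(r)$. By \eqref{parts}, $r$ is a subsolution of the problem in which $(g,\lambda,B)$ is replaced with $(\hat g,c_1\lambda,Be^{\lambda c_2K})$. The function $\hat\Gamma$ satisfies \eqref{growth}, and \eqref{divalpha} gives $\int_0^\infty\hat g(t)\chi(ct)\,dt=\infty$ for every $c>0$. By Lemmas \ref{comparison} and \ref{key}, $r$ is bounded. Thus the hypothesis of Theorem \ref{reduction}(a) holds.
\end{proof}

\section{Sharpness of the flocking conditions}\label{secsharp}

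\subsection{Solutions that dominate the two-body motion}

\begin{lem}\label{lower}
Let $\chi\in\{\psi,\rho\}$ be nonincreasing, and let $r$ solve \eqref{ode} with $\lambda=1$. For all $m\ge2$ and $N,d\ge1$, there is a solution of \eqref{leaders}--\eqref{followers} with $d_X\ge r$ and $d_V\ge\dot r$ on $[0,\infty)$.
\end{lem}

\begin{proof}
We place all agents on a line. On $[-\tau,0]$, let $z(s)=A+B(s+\tau)$, with velocity $\zeta(s)=B$.

\emph{Case 1: $\chi=\rho$.} Let the leaders rest at the origin, and give every follower the history $(z,\zeta)$. By uniqueness, the followers share one trajectory $(z,\zeta)$, and
\[
\dot\zeta(t)=\int\phi(|z(t)-z(t-\sigma)|)\,(\zeta(t-\sigma)-\zeta(t))\,G^2_t(d\sigma)-g(t)\rho(|z(t)|)\zeta(t).
\]

\emph{Case 2: $\chi=\psi$.} Let $k=\lfloor m/2\rfloor$. Give $k$ leaders the history $(z,\zeta)$ and $k$ leaders the history $(-z,-\zeta)$. If $m$ is odd, let the remaining leader rest at the origin. The followers are arbitrary. By uniqueness, the symmetry of the leaders persists. With $\psi_\pm=\psi(|z(t)\pm z(t-\sigma)|)$, equation \eqref{leaders} becomes
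\begin{align*}
\dot\zeta(t)&=\frac km\int(\psi_--\psi_+)\,(\zeta(t-\sigma)-\zeta(t))\,G^1_t(d\sigma)\\
&\quad-\Bigl(\frac{2k}m\int\psi_+\,G^1_t(d\sigma)+\frac{m-2k}m\,g(t)\psi(|z(t)|)\Bigr)\zeta(t).
\end{align*}

In either case, let $[0,T)$ be the maximal interval on which $\zeta>0$. Then $z\ge0$ on $[-\tau,T)$. In Case 2 this gives $\psi_+\le\psi_-$ and $\psi_+\le\psi(z(t))$. Hence, in both cases,
\[
\dot\zeta(t)=\int(\zeta(t-\sigma)-\zeta(t))\,\pi_t(d\sigma)-\beta(t)\zeta(t)\qquad\text{on }[0,T),
\]
where $\pi_t$ is a nonnegative measure of mass at most $K$ and $0\le\beta\le g\chi(z)$.

The function $\underline\zeta(t)=B\exp(-\int_0^{\max\{t,0\}}\beta)$ is nonincreasing. So $p=\zeta-\underline\zeta$ vanishes on $[-\tau,0]$ and satisfies
\[
\dot p(t)\ge\int(p(t-\sigma)-p(t))\,\pi_t(d\sigma)-\beta(t)p(t).
\]
The proof of Proposition \ref{prelim}(i), with $\beta$ added to $q_a$, gives $p\ge0$. It follows that $T=\infty$ and $\zeta(t)\ge B\exp(-\int_0^tg\chi(z))$. Since $z(0)\ge A$, the function $z$ is a supersolution, and Lemma \ref{comparison} gives $z\ge r$. In turn, $\zeta(t)\ge B\exp(-\int_0^tg\chi(r))=\dot r(t)$. Finally, $d_X\ge z$ and $d_V\ge\zeta$.
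\end{proof}

\begin{oss}
These solutions satisfy $d_V(t)\ge Be^{-K\Gamma(t)}$. For nonincreasing influence functions, the decay in \eqref{flock} is therefore optimal up to the constants.
\end{oss}

\begin{proof}[Proof of Theorem \ref{main}\textup{(c)} and Corollary \ref{power}\textup{(b)}]
Suppose that $J:=\int_0^\infty g(t)\chi(ct)\,dt<\infty$ for some $\chi\in\{\psi,\rho\}$ and $c>0$. Take $\lambda=1$, $A=0$ and $B=ce^J$. Then $t\mapsto ct$ is a subsolution, so $r(t)\ge ct$ and $\dot r\ge Be^{-J}=c$. Lemma \ref{lower} gives a solution with $d_V\ge c$.

Under the hypotheses of Corollary \ref{power}(b), inequality \eqref{parts} holds with $g$ and $\hat g$ exchanged, for suitable $c_1,c_2>0$. Take $h=\chi$, where $\chi$ is a function for which the integral in \eqref{divalpha} converges. Then $\int_0^\infty g\chi<\infty$, and the first part applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reduction}\textup{(b)} and \textup{(c)}]
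Part (b) follows from Lemma \ref{lower}. For (c), it remains to show that a $1$-confining function $\chi$ with the stated decay is $\lambda$-confining for all $\lambda>0$.

Suppose that $\chi$ is $\lambda$-confining. It is then $\lambda'$-confining for $\lambda'>\lambda$, since solutions for $\lambda'$ are subsolutions for $\lambda$. Now let $r$ be an unbounded solution with parameter $\lambda/2$. There is $T$ such that $\chi(r(t))\ge2\chi(\ell r(t))$ for $t\ge T$. Hence, for all $t\ge0$,
\[
\frac\lambda2\int_0^tg\chi(r)\ge\lambda\int_0^tg\chi(\ell r)-\lambda KT.
\]
So $\ell r$ is a subsolution with parameter $\lambda$ and data $(\ell A,\ell Be^{\lambda KT})$. It is bounded by Lemma \ref{comparison}, a contradiction. Thus $\chi$ is $\lambda/2$-confining, and iteration completes the proof.
\end{proof}

\subsection{Two examples}

\begin{ex}[Interaction among followers can destroy flocking]\label{exphi}
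Let $d=1$, $\tau=1$ and $\psi=\rho\equiv1$. Let $G^1_t$ and $G^2_t$ be Lebesgue measure on $[0,2/(t+2)]$ and on $[0,1]$, respectively. Then $g(t)=2/(t+2)$, condition \eqref{div} holds, and $\psi,\rho$ are $1$-confining.

If $\phi\equiv0$, the difference of any two velocities solves $\dot u=-gu$. So $d_V(t)=4d_V(0)(t+2)^{-2}$, and flocking is unconditional.

If $\phi\equiv2$, let the leaders rest and let all followers have the velocity history $\underline\zeta(s)=1/(s+2)$. Extend $\underline\zeta$ by the same formula. Since $\underline\zeta(t-\sigma)-\underline\zeta(t)\ge\sigma\underline\zeta(t)^2$,
\[
2\int_0^1\bigl(\underline\zeta(t-\sigma)-\underline\zeta(t)\bigr)\,d\sigma-g(t)\underline\zeta(t)\ge-\underline\zeta(t)^2=\underline\zeta'(t).
\]
By the comparison used in Lemma \ref{lower}, the followers' velocity stays above $1/(t+2)$. Thus $d_X$ is unbounded.

Hence \eqref{growth} cannot be omitted from Theorem \ref{main}(b), nor the decay hypothesis from Theorem \ref{reduction}(c). Moreover, no criterion independent of $\phi$ can cover all $g$ and all nonincreasing $\psi,\rho$.
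\end{ex}

\begin{ex}[The envelope of $\rho$ cannot be replaced with $\rho$]
Write $x_\pm=\max\{\pm x,0\}$. Let $d=1$, $\tau=2$, $\psi=\phi\equiv1$ and $\rho(r)=e^{-r}+(\sin r)_+$. None of the three functions is integrable. Let $z$ solve
\[
\ddot z=-(\sin z)_-\,e^{-z}\dot z,\qquad z(0)=0,\quad\dot z(0)=5.
\]
Integrating once shows that $4\le\dot z\le5$. In the setting of \cite{Cic}, choose $G=\mathbf 1_{[1,2]}$, $\tau_1(t)=1+(\sin z(t))_-$ and $\tau_2\equiv1$. Then $G^2_t=0$ and $g=(\sin z)_-$. Since $z$ advances by more than $2\pi$ in time $2$, we have $\int_t^{t+2}g\ge2/5$, so the excitation is persistent. However, $g\rho(z)=(\sin z)_-e^{-z}$. Leaders at rest at the origin and followers moving along $z$ therefore form a solution that does not align.
\end{ex}

\section{Uniform stability and flocking in the mean-field regime}\label{secmf}

Each hypothesis listed in Theorem \ref{meanfield} implies that of Theorem \ref{reduction}(a), which we now assume. Put $E(t):=e^{-\gamma\Gamma(t)}$. Since $g\le1$, we have $E(t')\le e^{\gamma|t-t'|}E(t)$. We also have
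\begin{equation}\label{moments}
\int_0^\infty(1+t)^nE(t)\,dt<\infty\qquad\text{for every integer }n\ge0.
\end{equation}
Indeed, for $\varepsilon>0$ a solution of \eqref{ode} with $\chi=\psi_*$ and $\lambda=\varepsilon/K$ is bounded and satisfies $\dot r\ge Be^{-\varepsilon\Gamma}$. So $e^{-\varepsilon\Gamma}$ is integrable. As it is nonincreasing, $(1+t)e^{-\varepsilon\Gamma(t)}$ is bounded. Taking $\varepsilon=\gamma/(n+1)$ gives \eqref{moments}.

\subsection{The stability estimate}

For a function $u$ of the label, write $\|u\|=\int_\Omega|u_a|\,da$ and $\bar u=\int_{\Omega_L}u_a\,da$. The letter $C$ denotes constants depending only on $R,K,\tau,g,\psi,\phi,\rho$.

\begin{lem}\label{labstab}
Let $(X,V)$ and $(\tilde X,\tilde V)$ solve \eqref{lab} on the same label space, with histories in $\mathcal B_R$. Put $\xi=X-\tilde X$, $u=V-\tilde V$ and $\delta=\sup_{[-\tau,0]}(\|\xi\|+\|u\|)$. Then, for all $t\ge0$,
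\[
\|u(t)\|+\|\xi(t)-\bar\xi(t)\|\le C\delta,\qquad\|\xi(t)\|\le C(1+t)\delta.
\]
\end{lem}

\begin{proof}
As in \cite{HKZ}, the flocking estimate controls the error caused by the difference of the weights. The additional difficulty is that $\delta$ is an $L^1$ quantity, whereas \eqref{linear} concerns diameters. We therefore split $u$ into a part that decays in $L^1$ and a part that is small for every label.

\emph{Step 1: the splitting.} Let $\cL$ and $Q$ belong to the first solution and $\tilde Q$ to the second. Then $\dot u=\cL u+f$, where
\[
f_a(t)=\int\bigl(\tilde V_b(t-\sigma)-\tilde V_a(t)\bigr)\,(Q_{a,t}-\tilde Q_{a,t})(db,d\sigma).
\]
By \eqref{linear} for the second solution, $D[\tilde V]\le16RE$. The influence functions are Lipschitz, so
\[
|f_a(t)|\le CE(t)\Bigl(|\xi_a(t)|+\sup_{[t-\tau,t]}\|\xi\|\Bigr).
\]
Let $H(t)=\delta+\sup_{[0,t]}\|u\|$. Since $\|\xi(s)\|\le(1+t)H(t)$ for $-\tau\le s\le t$, we get
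\begin{equation}\label{fbound}
\|f(t)\|\le C(1+t)E(t)H(t).
\end{equation}
Define $h$ by $h=u$ on $[-\tau,0]$ and $\dot h_a=-q_ah_a+f_a$ for $t>0$. By \eqref{mass} and \eqref{fbound},
\begin{equation}\label{hbound}
\|h(t)\|\le E(t)\delta+\int_0^t\frac{E(t)}{E(s)}\|f(s)\|\,ds\le C(1+t)^2E(t)H(t).
\end{equation}
The remainder $z=u-h$ vanishes on $[-\tau,0]$ and solves $\dot z=\cL z+S$, where
\[
S_a(t)=\int h_b(t-\sigma)\,Q_{a,t}(db,d\sigma).
\]
Since the weights are at most $K$, for every label $a$ we have
\begin{equation}\label{Sbound}
|S_a(t)|\le2K\sup_{[t-\tau,t]}\|h\|\le C(1+t)^2E(t)H(t).
\end{equation}

\emph{Step 2: the velocities.} The first inequality in \eqref{hbound} gives $\|h(t)\|\le\delta+\int_0^t\|f\|$. We combine it with \eqref{fbound}, and estimate $z$ by \eqref{Sbound} and Proposition \ref{prelim}(iii). This yields
\[
H(t)\le2\delta+C\int_0^t(1+s)^2E(s)H(s)\,ds.
\]
By Gronwall's lemma and \eqref{moments}, $H\le C\delta$. The bounds on $\|u\|$ and $\|\xi\|$ follow.

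\emph{Step 3: the centred positions.} By linearity, $z=\sum_{n\ge0}z^n$, where $z^n$ has zero history and solves $\dot z^n=\cL z^n+S\mathbf 1_{[n,n+1)}$. The sum is locally finite, because $z^n$ vanishes up to time $n$. By \eqref{Sbound} and Proposition \ref{prelim}(iii),
\[
|z^n_a(t)|\le C\delta(1+n)^2E(n)\qquad\text{for all }a,t.
\]
After time $n+1$, estimate \eqref{linear} applies to $z^n$. Hence $D[z^n](t)\le C\delta(1+n)^2E(t)$ for all $t\ge n$. Summing over $n\le t$ and using \eqref{hbound}, we obtain
\[
\|u(t)-\bar u(t)\|\le3\|h(t)\|+2D[z](t)\le C\delta(1+t)^3E(t).
\]
The function $u-\bar u$ is the time derivative of $\xi-\bar\xi$, and $\|\xi(0)-\bar\xi(0)\|\le3\delta$. By \eqref{moments}, $\|\xi-\bar\xi\|\le C\delta$.
\end{proof}

\subsection{Measure-valued solutions and the mean-field limit}

We use two standard facts. First, for a continuous cost on a compact metric space, optimal plans can be selected measurably along a measurable family of pairs of marginals \cite[Corollary 5.22]{Vil}. Second, if $(\pi_s)$ is a measurable family of probability measures on a Borel space, there is a jointly measurable map $(s,a)\mapsto Z_a(s)$ such that $a\mapsto Z_a(s)$ has law $\pi_s$ under Lebesgue measure on $[0,1]$, for every $s$ \cite[Lemma 3.22]{Kal}.

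\begin{proof}[Proof of Theorem \ref{meanfield}]
Let $\Omega_L$ and $\Omega_F$ be copies of $[0,1]$. Apply the two facts to $(\mu_s,\tilde\mu_s)$ and to $(\nu_s,\tilde\nu_s)$, for $s\in[-\tau,0]$. We obtain two labelled histories with values in $\mathcal B_R$ and with the prescribed laws. They are optimally coupled at each time, so the number $\delta$ of Lemma \ref{labstab} equals that of the theorem.

Solve \eqref{lab} with the first history. The laws of $(X(t),V(t))$ on $\Omega_L$ and $\Omega_F$ are $W$-continuous, and each label follows the characteristics of the fields generated by these laws. They therefore form a solution of \eqref{pde}. Conversely, take any solution of \eqref{pde} with this history. Its fields are locally Lipschitz in $(x,v)$ and have linear growth. Moving each point $(X_a(0),V_a(0))$ along the corresponding flow produces a solution of \eqref{lab} with laws $\mu_t,\nu_t$. Uniqueness for \eqref{pde} thus follows from uniqueness for \eqref{lab}. The same applies to the second history.

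The supports at time $t$ lie in the closure of $\{(X_a(t),V_a(t)):a\in\Omega\}$. The diameter bounds then follow from $P\le d^*$ and \eqref{linear}. Finally, the common labels couple the two solutions at every time, and $\bar\xi(t)$ is the difference of the leaders' centres of mass. Lemma \ref{labstab} gives \eqref{stab}.
\end{proof}

\begin{oss}
Suppose that the empirical measures of particle histories in $\mathcal B_R$ converge in $W$, uniformly on $[-\tau,0]$. By Theorem \ref{meanfield}, the centred empirical measures converge uniformly on $[0,\infty)$, at the same rate. This holds whether $m$ is fixed or tends to infinity. The factor $1+t$ in the second estimate of \eqref{stab} cannot be improved, as two point flocks with different constant velocities show.
\end{oss}

\section{Conclusions}

For nonincreasing $\psi$ and $\rho$, we have characterized unconditional alignment for every memory satisfying (A1). We have also characterized unconditional flocking when the accumulated excitation satisfies \eqref{growth}, or when $\psi$ and $\rho$ satisfy the decay condition of Theorem \ref{reduction}(c). In both cases the interaction among followers plays no role in the criterion. The estimates are uniform in the population sizes, and the centred mean-field limit is uniform in time.

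Two questions remain open. Outside these two cases the criterion can depend on $\phi$, by Example \ref{exphi}, and we have not determined it. For nonmonotone influence functions our envelope conditions are sufficient, but we do not claim that they are necessary.

\end{document}
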